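# The Worst-Case Price of Group Sparsity in Linear-Quadratic Optimal Control: Random Topology Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much infinite-horizon linear-quadratic (LQ) performance can be lost when a static gain may use only a fraction $\delta$ of the communication links. Let $\kappa$ bound the state dimension $n$, the norms of the system matrices and the centralized optimal cost. We prove that every stabilizable plant has a group-sparse gain of cost $\kappa^{O(1/\delta)}$, and that for equal blocks some plants force cost $\kappa^{\Omega(1/\delta)}$. For scalar blocks this law holds from order $n\log n$ links upward. No locality, symmetry or genericity is assumed. When the input matrix is well conditioned, the topology can be drawn without looking at the plant, and the gain is obtained from one Riccati equation. As a consequence, the worst-case density of the group $\ell_0$-regularized optimum decays like $1/\log\gamma$ in the regularization weight $\gamma$. We also show that the usual block-diagonal Lyapunov parameterization obeys no such law.

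## 1 Introduction

A distributed controller saves communication by letting each agent read only part of the state, and it pays for the saving in performance. To measure that payment, consider the linear time-invariant system
$$\dot x=Ax+Bu+w,\qquad u=-Kx, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $m\le n$ and $n\ge2$. If $A-BK$ is Hurwitz, the squared $\mathcal H_2$-norm from $w$ to $(x,u)$ is
$$J(K)=\operatorname{Tr}P,\qquad (A-BK)^\top P+P(A-BK)+I+K^\top K=0. \tag{2}$$
Otherwise $J(K)=\infty$. Partition the inputs into $s$ blocks and the states into $t$ blocks. A nonzero block of $K$ is a *link*, and $\|K\|_{s,t;0}$ is the number of links. Two problems are of interest:
$$\min_K J(K)\quad\text{s.t. the links of }K\text{ lie in a given }\mathcal T\subseteq[s]\times[t], \tag{3}$$
$$J_S\doteq\inf\{J(K):\|K\|_{s,t;0}\le S\}. \tag{4}$$
Following Feng, Li and Ni [1], we call (3) the distributed LQ problem with fixed communication topology (DFT-LQ) and (4) the sparse feedback LQ problem (SF-LQ).

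The paper [1] treats both problems in one framework, admits a link budget $S$, and computes critical points of a surrogate. It does not say what a given budget can achieve, or how much is gained by letting the topology vary. We therefore ask:

> *If only the centralized cost $J^*=\min_KJ(K)$ is known, how large can $J_S$ be, and must the topology be adapted to the plant to attain that bound?*

### 1.1 Related Works

**1) Distributed LQ Problem with Fixed Communication Topology.** For plants with spatial structure, local controllers can be nearly optimal. See Motee and Sun [5], Shin *et al.* [6], and Zhou and Matias [7]. For unstructured plants the classical results are qualitative. Heymann [9] shows that a preliminary feedback makes a controllable system controllable from one input. Corfmat and Morse [10] use local static gains to hand a decentralized system over to a single station. Our controller has their architecture, but these results do not bound its cost.

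**2) Sparse Feedback LQ Problem.** Lin *et al.* [3], Katewa and Pasqualetti [4], and Feng *et al.* [1, 2] give algorithms that search for sparse gains. Siami and Motee [8] prove sparsity–performance trade-offs for consensus networks. Pasqualetti *et al.* [11] and Summers and Ruths [12] prove lower bounds for systems with few actuators, which do not apply to a sparse gain that uses all actuators. We know of no published bound on $J_S$ in terms of $J^*$ for arbitrary plants.

**3) Conditioning under Random Perturbations.** The closest quantitative results concern random block Krylov matrices. Building on Peng and Vempala [13] and Nie [14], Chen *et al.* [15] show that the controllability matrix of a positive definite matrix with polynomial eigenvalue gaps and $k$ Gaussian input columns has least singular value $e^{-\tilde O(n/k)}$. Shah *et al.* [16] regularize the spectrum of a nonnormal matrix by sparse additive noise. In our setting $A$ and $B$ are arbitrary and fixed, and randomness can enter only through the links.

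### 1.2 Contributions

**1) Contributions for LQ Problem.** Write $\delta=S/(st)$.

- A random, plant-independent topology achieves cost $\kappa^{O(1/\delta)}$ for each plant with a well-conditioned input matrix (Theorem 1). After redundant inputs are discarded, the bound holds for every stabilizable plant (Theorem 2).
- The exponent is optimal up to an absolute constant for every ratio $m/n$, even when the topology is optimized (Theorem 3 and Corollary 1). This also determines the worst-case regularization path (Corollary 2).
- The surrogate of [1] can require order $n^2$ links when order $n\log n$ suffice for stabilization (Example 1).

**2) Contributions for Perturbation Analysis.** The main step bounds a stable right inverse of a randomly perturbed transfer matrix. The inverse is built by differentiating a kernel projector with respect to the link weights. The borrowed ingredients are Skoda's division theorem [17], barycentric spanners [18], and the bounded variation of bounded rational functions, familiar from the Kreiss matrix theorem [19]. The lower bound adapts the state-growth argument of Chen and Hazan [20] for unknown systems.

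## 2 Preliminaries

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|K\|_0$ counts nonzero entries. The letters $C,c$ denote positive absolute constants that may change from line to line. All input and state blocks have size at most $d$. The partition has *equal blocks* if all input blocks have size $m/s$ and all state blocks have size $n/t$.

We use three known results.

**(F1) Skoda [17, Théorème 1], in one variable with $\alpha=2$.** Let $f=(f_1,\dots,f_r)$, $r\ge2$, and $h$ be holomorphic on an open disc, with finite area integral $\int|h|^2\|f\|^{-6}$. Then there is a holomorphic $g$ with $\sum f_ig_i=h$ and $\int\|g\|^2\|f\|^{-4}\le2\int|h|^2\|f\|^{-6}$.

**(F2) Matrix Fejér–Riesz theorem [21].** A matrix trigonometric polynomial that is positive definite on a circle $|z|=r$ equals $O^*O$ there, for a matrix polynomial $O$ invertible on $|z|\le r$.

**(F3) Chernoff bounds.** Let $X=\sum w_j\chi_j$, with $w_j\in[0,1]$ and independent Bernoulli$(\omega)$ variables $\chi_j$. Put $W=\sum w_j$. Each of the events $X\le\omega W/2$ and $X\ge2\omega W$ has probability at most $e^{-\omega W/8}$. If $\omega\le1/2$, then $\mathbb P(X\ge W/2)\le(4\omega(1-\omega))^{W/2}$.

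### 2.1 SF-LQ Formulation

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $\kappa\ge\max\{n,\|A\|,\|B\|,J^*\}$.

**Remark 1.** Every stabilizable plant satisfies this for some $\kappa$. The positive definite weights and disturbance covariance allowed in [1] change $J$ by factors bounded by their extreme eigenvalues, so the normalization (2) loses nothing. We treat a known plant, without polytopic uncertainty.

Define the closed-loop Cayley transform
$$H_K=(A-BK-I)^{-1}(A-BK+I).$$

**Lemma 1.** *Let $\Lambda\ge2$ bound $\|A\|$, $\|B\|$ and $J(K)$. Then:*

1. *$\|K\|\le3\Lambda^2$;*
2. *$\|H_K^j\|\le3\Lambda^2(1-\Lambda^{-C})^j$ for all $j\ge0$;*
3. *if $\|K'-K\|\le1/(2\Lambda^2)$, then $H_{K'}$ exists and $\|H_{K'}^j\|\le3\Lambda^2$ for all $j\ge0$.*

*Proof.* By (2), $\|K\|^2\le2\Lambda^2(1+\|K\|)$. This gives item 1 and $\|A-BK\|\le4\Lambda^3$. Testing (2) on eigenvectors of $P$ gives $(8\Lambda^3)^{-1}I\preceq P\preceq\Lambda I$.

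For $M=A-BK'$, the matrix $M^\top P+PM$ is negative semidefinite under the hypothesis of item 3, and is at most $-I$ when $K'=K$. Hence $M-I$ is invertible. Both remaining items follow from
$$H_{K'}^\top PH_{K'}-P=2(M-I)^{-\top}(M^\top P+PM)(M-I)^{-1}.\qquad\square$$

### 2.2 DFT-LQ Formulation

Fix $\delta\in(0,1]$ and put $p=\delta/5$. Make the following choices independently:

- each input block is a *hub* with probability $p/4$;
- each state block is *broadcast* with probability $p$;
- each pair in $[s]\times[t]$ is *marked* with probability $p$.

The topology $\mathcal T_\delta$ contains $(a,b)$ if $a$ is a hub, $b$ is broadcast, or $(a,b)$ is marked. Entries of a gain that lie in these blocks are *allowed*.

Let $\mathcal H\subseteq[m]$ be the set of scalar inputs in hubs, $k=|\mathcal H|$ and $\mathcal R=[m]\setminus\mathcal H$. Let $\mathcal B\subseteq[n]$ be the set of scalar states in broadcast blocks. Thus all entries in $\mathcal R\times\mathcal B$ are allowed.

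## 3 Random Topology Framework and Algorithm

**Algorithm 1.**

1. Draw $\mathcal T_\delta$.
2. Give the allowed entries in rows $\mathcal R$ of $K_0\in\mathbb R^{m\times n}$ independent uniform values in $[-1,1]$. Set all other entries to zero.
3. Solve the classical LQ problem for $(A-BK_0,B_{\mathcal H})$ with state weight $I+K_0^\top K_0$ and input weight $I$. Here $B_{\mathcal H}$ consists of the hub columns of $B$.
4. Insert the resulting gain in rows $\mathcal H$ of $K_0$, and return this matrix $K$.

Only line 3 uses the plant.

**Theorem 1.** *Let Assumption 1 hold, let $\sigma_{\min}(B)\ge1/\kappa$, and let $Cd\log n/m\le\delta\le1$. With probability at least $1-1/n$, Algorithm 1 is well defined and*
$$\|K\|_{s,t;0}\le\delta st,\qquad J(K)\le\kappa^{C/\delta}.$$

These hypotheses remain in force until the proof is completed in Section 4.

### 3.1 Subproblem w.r.t. the Hub Rows

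Let $K_*$ be the centralized optimal gain and $A_*=A-BK_*$. Define
$$N(z)=(I-zH_{K_*})^{-1}(I-A_*)^{-1}B.$$
For the Laplace variable $\lambda=(1+z)/(1-z)$, we have $(\lambda I-A_*)^{-1}B=(1-z)N(z)$.

By Lemma 1, we can fix $\theta=\kappa^{-C}\le1/2$ and radii $r_1=1+\theta$, $r_2=1+2\theta$ such that $N$ has no pole in $|z|\le r_2$ and
$$\kappa^{-C}\le\sigma_{\min}(N(z))\le\|N(z)\|\le\kappa^{C}\qquad(|z|\le r_2). \tag{5}$$
Let $L$ be the $(m-k)\times m$ matrix that selects rows $\mathcal R$, and set
$$F(z)=L\big[I+(1-z)(K_0-K_*)N(z)\big]. \tag{6}$$
Then $\|F\|\le\kappa^C$ on $|z|\le r_2$.

**Lemma 2.** *Suppose that a rational matrix $Z$ satisfies $FZ=I$ and $\|Z(z)\|\le\beta$ on $|z|\le1$, where $\beta\ge1$. Then line 3 has a stabilizing solution and $J(K)\le\kappa^C\beta^2$.*

*Proof.* For $x_0\in\mathbb R^n$, put
$$\hat v=(\lambda I-A_*)^{-1}x_0,\qquad \hat y=-ZL(K_0-K_*)\hat v,$$
$$\hat x=\hat v+(1-z)N\hat y,\qquad\hat u=\hat y-K_*\hat x.$$
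These functions of $\lambda$ are stable and strictly proper. They satisfy $(\lambda I-A)\hat x=x_0+B\hat u$ and
$$L(\hat u+K_0\hat x)=F\hat y+L(K_0-K_*)\hat v=0.$$
The real parts of their inverse Laplace transforms therefore form a trajectory of the system in line 3, starting at $x_0$. Its cost is $\int(\|x\|^2+\|u\|^2)$. Since $\|\hat v\|_{\mathcal H_2}^2\le\kappa\|x_0\|^2$, Parseval's identity bounds this by $\kappa^C\beta^2\|x_0\|^2$.

The system is thus stabilizable, and its optimal gain does at least as well from every $x_0$. Sum over an orthonormal basis. $\square$

### 3.2 Subproblem w.r.t. the Topology

**Lemma 3.** *Partition two sets of size $r\le n$ into classes of size at most $d$. Join each pair of opposite classes completely, independently with probability $p$, where $rp\ge4d$. The probability that there is no perfect matching is at most $2\sum_{a\ge1}\big(ne^{-rp/(32d)}\big)^a$.*

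*Proof.* If there is none, Hall's theorem gives sets $X,Y$ on opposite sides with no edge between them and $|X|+|Y|>r$. Enlarge them to unions of classes, and name them so that $|X|\le|Y|$. If $X$ has $a\ge1$ classes, it has fewer than $\min\{ad,r/2\}$ neighbors.

For fixed $X$, each opposite class is missed independently with probability $\omega=(1-p)^a$. Apply (F3) with weights equal to the class sizes divided by $d$.

- If $pa\le1$, the expected number of neighbors is at least $rpa/2\ge2ad$. The event has probability at most $e^{-rpa/(16d)}$.
- If $pa>1$, then $\omega\le e^{-pa}<1/e$, so $4\omega(1-\omega)\le\omega^{1/16}$. The event has probability at most $e^{-rpa/(32d)}$.

There are at most $2n^a$ choices of $X$. $\square$

Write $N_{\mathcal I}$ for the rows of $N$ indexed by $\mathcal I$.

**Lemma 4.** *With probability at least $1-1/(2n)$, the following hold.*

1. *$|\mathcal T_\delta|\le\delta st$ and $\max\{12,pm/8\}\le k\le m/2$.*
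2. *For every $|z|\le r_2$ there is an injection $\pi:[m]\to[n]$ such that $\pi(\mathcal H)\subseteq\mathcal B$, the entry $(i,\pi(i))$ is allowed for each $i\in\mathcal R$, and $|\det N_{\pi([m])}(z)|\ge\kappa^{-Cm}$.*

*Proof.* Let $|\mathcal I|=m$, and let $I_{\mathcal I}$ consist of rows $\mathcal I$ of the identity. Then
$$\det(I-zH_{K_*})\det N_{\mathcal I}(z)=\pm\det\begin{bmatrix}I-zH_{K_*}&(I-A_*)^{-1}B\\ I_{\mathcal I}&0\end{bmatrix}$$
is a real polynomial of degree at most $n-m$. Hence the maximal minors of $N$ span a real space of dimension at most $n$.

Among these minors choose a basis of maximal volume, indexed by a family $\mathscr I$ with $|\mathscr I|\le n$. By Cramer's rule, every minor is a combination of the basis with coefficients in $[-1,1]$. By the Cauchy–Binet formula and (5),
$$\max_{\mathcal I\in\mathscr I}|\det N_{\mathcal I}(z)|\ge n^{-1-m/2}\sigma_{\min}(N(z))^m\ge\kappa^{-Cm}\qquad(|z|\le r_2). \tag{7}$$
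The family $\mathscr I$ does not depend on the topology.

Since $s,t\ge m/d$, (F3) shows that the following hold outside an event of probability $Cne^{-cpm/d}$:

- there are at most $ps/2$ hubs, $2pt$ broadcast blocks and $2pst$ marked pairs;
- $pm/8\le k\le pm/2\le|\mathcal I\cap\mathcal B|$ for every $\mathcal I\in\mathscr I$.

This proves item 1, because $pm/d$ is at least a large constant times $\log n$.

Condition on the hubs and broadcast blocks. For each $\mathcal I\in\mathscr I$, map $\mathcal H$ injectively into $\mathcal I\cap\mathcal B$. Match $\mathcal R$ to the rest of $\mathcal I$ through marked pairs, using Lemma 3 with $r=m-k\ge m/2$. A union bound over $\mathscr I$ keeps the total failure probability below $1/(2n)$, and (7) gives item 2. $\square$

## 4 Performance Analysis

Fix a topology as in Lemma 4 and put $q=\lceil3m/k\rceil$. Then $q\le m$ and $q\le C/\delta$. Probabilities now refer to $K_0$.

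**Remark 2.** Inverting $F$ by Cramer's rule would lose a factor $\kappa^{Cm}$. We replace $m$ by $m/k$ in three steps.

- **Step 1: Division inside the kernel.** A determinant of size $\kappa^{-Cm}$ is shared among $k$ kernel directions of $F$, so one of them is visible in the broadcast states at level $\kappa^{-Cm/k}$. Skoda's theorem turns this into a scalar identity (Lemma 5).
- **Step 2: Differentiation.** Varying the weight $(i,j)$ injects broadcast state $j$ into input $i$. The kernel of $F$ moves at only polynomial speed, which transfers the scalar identity to each input (Lemma 6).
- **Step 3: Correction at $z=1$.** The identity degenerates at infinite frequency. There $F(1)=L$, so a finite Neumann series completes the inverse.

**Lemma 5.** *With probability at least $1-1/(4n)$, there are holomorphic $\mathbb C^m$-valued functions $y_j$, $j\in\mathcal B$, on $|z|<r_2$ such that*
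$$Fy_j=0,\qquad\sum_{j\in\mathcal B}e_j^\top Ny_j=(1-z)^q,\qquad\sup_{|z|\le r_1}\|y_j\|\le\kappa^{Cq}. \tag{8}$$
*Moreover, $F(0)$ has full row rank almost surely.*

*Proof.* Define
$$\Phi(z)=\max_{\mathcal J\subseteq\mathcal B,\ |\mathcal J|=k}\left|\det\begin{bmatrix}F(z)\\N_{\mathcal J}(z)\end{bmatrix}\right|.$$
Fix $z\ne1$, take $\pi$ from Lemma 4, and let $\mathcal J=\pi(\mathcal H)$. The determinant is affine in each variable $(K_0)_{i,\pi(i)}$, $i\in\mathcal R$. The coefficient of their product is $\pm(1-z)^{m-k}\det N_{\pi([m])}(z)$, whatever the other entries are.

If $\xi$ is uniform on $[-1,1]$ and $a,b\in\mathbb C$, then $\mathbb E|a\xi+b|^{-1/2}\le2|a|^{-1/2}$. Integrating the variables one at a time gives
$$\mathbb E\,\Phi(z)^{-1/2}\le\kappa^{Cm}|1-z|^{-(m-k)/2}.$$
Taking $z=0$ proves the last assertion. Since $k\ge12$ and $2q\ge6m/k$, Jensen's inequality gives $\mathbb E\big[|1-z|^{2q}\Phi(z)^{-6/k}\big]\le\kappa^{Cq}$. By Fubini's theorem and Markov's inequality, with probability at least $1-1/(4n)$,
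$$\int_{|z|<r_2}|1-z|^{2q}\,\Phi^{-6/k}\le\kappa^{Cq}. \tag{9}$$

Fix $K_0$ satisfying (9). Clear the denominators of $F$ and take its Smith form. This yields an $m\times m$ polynomial matrix $[M_1,M_0]$ of determinant $1$, where $M_0$ has $k$ columns and $FM_0=0$. By (F2), $M_0^*M_0=O^*O$ on $|z|=r_2$. Thus $\Theta=M_0O^{-1}$ is holomorphic on the closed disc, is isometric on its boundary, and satisfies $F\Theta=0$. In particular, $\|\Theta\|\le1$ on the disc.

For any $k\times m$ matrix $V$, right multiplication by $[M_1,M_0]$ shows that
$$\det\begin{bmatrix}F(z)\\V\end{bmatrix}=h(z)\det(V\Theta(z)),\qquad h=\det(FM_1)\det O.$$
At a boundary point take $V=\Theta(z)^*$. Hadamard's inequality gives $|h|\le\kappa^{Cm}$ there, and the maximum principle extends this bound to the disc.

Set $f=N_{\mathcal B}\Theta$. Taking $V=N_{\mathcal J}(z)$ gives $\Phi\le\kappa^{Cm}\|f\|_F^k$. Hence, by (9),
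$$\int|1-z|^{2q}\|f\|_F^{-6}\le\kappa^{Cq}.$$
Apply (F1) to the entries of $f$. Since $\|f\|_F\le\kappa^C$, we obtain holomorphic $g_{jl}$ with
$$\sum_{j,l}f_{jl}g_{jl}=(1-z)^q,\qquad\int\sum_{j,l}|g_{jl}|^2\le\kappa^{Cq}.$$
The mean value inequality on discs of radius $\theta$ gives $|g_{jl}|\le\kappa^{Cq}$ on $|z|\le r_1$. Now $y_j=\sum_lg_{jl}\Theta e_l$ satisfies (8). $\square$

For a power series $g=\sum g_az^a$, let $\|g\|_*^2=\sum\|g_a\|_F^2\,r_1^{2a}$. This is the mean square of $g$ on $|z|=r_1$.

**Lemma 6.** *Fix an integer $D\ge1$. With probability at least $1-1/(2n)$, there is a polynomial matrix $X$ with*
$$FX\equiv(1-z)^{q+1}I\pmod{z^D},\qquad\|X\|_*\le\kappa^{Cq}D^3. \tag{10}$$
*The constant $C$ does not depend on $D$.*

*Proof.* On vector polynomials of degree less than $D$, let $T$ be multiplication by $F$ modulo $z^D$. In the $\|\cdot\|_*$-orthonormal bases $e_i(z/r_1)^a$, its matrix is real, affine in $K_0$, and block triangular with diagonal blocks $F(0)$. By Lemma 5 it is almost surely onto. The orthogonal projector onto its kernel is then the $mD\times mD$ matrix
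$$\Pi=I-T^\top(TT^\top)^{-1}T.$$

Let one random entry $\xi=(K_0)_{ij}$ vary, with the others fixed outside a null set. Every entry of $\Pi$ is a rational function of $\xi$ of degree at most $2mD$, with values in $[-1,1]$. Unless it is constant, it takes each value at most $2mD$ times, so its total variation is at most $4mD$.

Writing $\partial_{ij}$ for the derivative in $\xi$, we get $\mathbb E\|\partial_{ij}\Pi\|\le2(mD)^3$. Sum over $(i,j)$ and apply Markov's inequality. With probability at least $1-1/(4n)$,
$$\|\partial_{ij}\Pi\|\le\kappa^CD^3\qquad\text{for all }i\in\mathcal R,\ j\in\mathcal B. \tag{11}$$

Suppose that (8) and (11) both hold. Differentiating $T\Pi=0$ and using (6) gives, for every $y\in\ker T$,
$$-T(\partial_{ij}\Pi)y=(\partial_{ij}T)y\equiv(1-z)(e_j^\top Ny)\,Le_i\pmod{z^D}. \tag{12}$$
Let $\tilde y_j$ be the Taylor truncation of $y_j$ below degree $D$. Then $\tilde y_j\in\ker T$ and $\|\tilde y_j\|_*\le\kappa^{Cq}$. For $i\in\mathcal R$, set
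$$X_i=-\sum_{j\in\mathcal B}(\partial_{ij}\Pi)\tilde y_j.$$
By (8) and (12), $FX_i\equiv(1-z)^{q+1}Le_i$ modulo $z^D$. The matrix with columns $X_i$ satisfies (10). $\square$

**Proof of Theorem 1.** Take $X$ from Lemma 6, with $D$ specified below. The error $\mathcal E=FX-(1-z)^{q+1}I$ vanishes to order $D$ at zero and satisfies $\|\mathcal E\|_*\le\kappa^{Cq}D^3$. Cauchy–Schwarz, applied to the Taylor coefficients, gives
$$\|X(z)\|\le\kappa^{Cq}D^3,\qquad\|\mathcal E(z)\|\le\kappa^{Cq}D^3r_1^{-D}\qquad(|z|\le1).$$
By (6), $FL^\top=I-(1-z)G$, where $G=L(K_*-K_0)NL^\top$ has norm at most $\kappa^C$. Put
$$Z_0=L^\top\sum_{a=0}^{q}(1-z)^aG^a+XG^{q+1}.$$
The sum telescopes after multiplication by $F$, so $FZ_0=I+\mathcal EG^{q+1}$. On the closed unit disc,
$$\|\mathcal EG^{q+1}\|\le\kappa^{Cq}D^3(1+\theta)^{-D}.$$
Recall that $q\le\kappa$ and that $1/\theta$ is a fixed power of $\kappa$. The right side is therefore at most $1/2$ for the deterministic choice $D=\lceil\kappa^{C'}\rceil$, with $C'$ a large absolute constant.

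Thus $Z=Z_0(FZ_0)^{-1}$ is a rational right inverse of $F$, bounded by $\kappa^{Cq}$ on $|z|\le1$. Lemma 2 gives $J(K)\le\kappa^{C/\delta}$. The failure probabilities in Lemmas 4 and 6 add to at most $1/n$. $\square$

We now drop the condition on $B$ and turn to the SF-LQ problem.

**Theorem 2.** *Under Assumption 1 alone, for every block partition,*
$$J_S\le\kappa^{Cst/S}\qquad\text{whenever}\quad Cdt\log n\le S\le st.$$

*Proof.* We select columns by volume, as in rank-revealing factorizations [22]. Let $\tau=\kappa^{-8}$, and choose $\mathcal A\subseteq[m]$ to maximize $\tau^{-|\mathcal A|}\det(B_{\mathcal A}^\top B_{\mathcal A})^{1/2}$. The empty set has value $1$. Comparing $\mathcal A$ with neighboring sets gives three facts.

- Deleting a column shows that each chosen column is at distance at least $\tau$ from the span of the other chosen columns. Hence $\sigma_{\min}(B_{\mathcal A})\ge\tau/\sqrt m$.
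- Adding a column shows that each column of $B$ is within $\tau$ of the range of $B_{\mathcal A}$.
- Exchanging columns shows that its projection onto this range has coefficients in $[-1,1]$.

Thus $B=B_{\mathcal A}V+\Delta$, with $\|V\|\le m$ and $\|\Delta K_*\|\le1/(4\kappa)$. The gain $VK_*$ gives the plant $(A,B_{\mathcal A})$ the closed-loop matrix $M=A_*+\Delta K_*$. The matrix $P$ of $K_*$ satisfies $M^\top P+PM\preceq-I/2$, so this gain has cost at most $2\kappa(1+\|VK_*\|^2)\le\kappa^C$.

Let $s'\le\min\{s,|\mathcal A|\}$ be the number of input blocks that meet $\mathcal A$. If $S\ge s't$, this gain already meets the budget. Otherwise put $\delta'=S/(s't)$. Then $\delta'\ge S/(st)$ and $\delta'|\mathcal A|\ge S/t\ge Cd\log n$. Apply Theorem 1 to $(A,B_{\mathcal A})$, with density $\delta'$ and with $\kappa^C$ in place of $\kappa$. $\square$

**Theorem 3.** *Let $n\ge16$, $1\le m\le n$ and $\kappa\ge n^C$. There is a plant satisfying Assumption 1 for which every gain obeys*
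$$J(K)\ge\kappa^{\,c\,mn/\max\{n,\|K\|_0\}}.$$
*If $m\le n/16$, this plant also has $\sigma_{\min}(B)\ge1/\kappa$.*

The proof is in the Appendix.

**Corollary 1.** *For equal blocks, $\kappa\ge n^C$ and $Cdt\log n\le S\le st$,*
$$\kappa^{c\,st/S}\ \le\ \sup_{(A,B)}J_S\ \le\ \kappa^{C\,st/S},$$
*where the supremum runs over the plants satisfying Assumption 1.*

*Proof.* The range of $S$ forces $n\ge s\ge16$. A gain with at most $S$ links has at most $mnS/(st)$ nonzero entries, and this number is at least $n$. Apply Theorems 2 and 3. $\square$

**Remark 3.** For $m\le n/16$, the hard plant satisfies the hypotheses of Theorem 1. On that class, optimizing the topology therefore improves the worst case of a blind choice only by a constant factor in the exponent. For scalar blocks, the range $S\ge Cn\log n$ cannot be extended in general below $S=n$: when $A=B=I$, a gain with a zero column does not stabilize.

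**Corollary 2.** *Let Assumption 1 hold, let $\gamma\ge\kappa$, and let $K_\gamma$ be a global minimizer of $J(K)+\gamma\|K\|_{s,t;0}$. Its density $\delta_\gamma=\|K_\gamma\|_{s,t;0}/(st)$ satisfies*
$$\delta_\gamma\le C\,\frac{\log\kappa}{\log\gamma}+C\,\frac{d\log n}{s}.$$
*For equal blocks and the plant of Theorem 3, $\delta_\gamma\ge c\log\kappa/\log\gamma-1/m$.*

*Proof.* Let $S=\lceil C\max\{st\log\kappa/\log\gamma,\ dt\log n\}\rceil$. We may assume $S\le st$. Theorem 2 gives $J_S\le\gamma$, so optimality gives $\|K_\gamma\|_{s,t;0}\le S+1$.

Comparison with $K_*$ gives $J(K_\gamma)\le\kappa+\gamma st\le\gamma^4$. Theorem 3 then gives $\max\{n,\|K_\gamma\|_0\}\ge c\,mn\log\kappa/\log\gamma$. For equal blocks, $\|K_\gamma\|_0\le\delta_\gamma mn$. $\square$

## 5 Example

For scalar blocks, the surrogate of [1], with the sign convention of [2], minimizes $\operatorname{Tr}W+\gamma\|W_2\|_0$ subject to
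$$W=\begin{bmatrix}W_1&W_2\\W_2^\top&W_3\end{bmatrix}\succeq0,\qquad W_1\succ0\text{ diagonal},$$
$$AW_1+W_1A^\top-BW_2^\top-W_2B^\top+I\preceq0. \tag{13}$$
It returns $K=W_2^\top W_1^{-1}$. The following example shows that it can miss the gains of Theorem 1, even when it is feasible and solved globally.

**Example 1.** *For $n=4m+2$, there is a plant with $\|A\|\le n$ and $B^\top B=I$ such that (13) has a solution with $\operatorname{Tr}W\le Cn^2$, but every solution has $\|K\|_0\ge c\,mn$.*

For large $n$, Theorem 1 stabilizes this plant with $O(n\log n)$ links. It also gives cost polynomial in $n$ at every fixed density.

*Solution.* By Kashin's theorem [23], there is $V\in\mathbb R^{2m\times m}$ with $V^\top V=I$ and $\|v\|_1\ge c\sqrt m\|v\|$ on its range. Label the states $a,\ b,\ 1^+,\dots,(2m)^+,\ 1^-,\dots,(2m)^-$. Let $B=[0;0;V;V]/\sqrt2$, so that $\|v\|_1\ge c_1\sqrt n\|v\|$ on the range of $B$.

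Let $\Omega$ be skew-symmetric, with $\Omega_{ab}=\Omega_{aj^+}=\Omega_{bj^-}=1$ and no other nonzero entries above the diagonal. For a small absolute constant $\eta$, set
$$\epsilon=\eta/(20n),\qquad A=\Omega-\epsilon I+BB^\top.$$
Then $\|A\|\le n$. The choice $(W_1,W_2,W_3)=(I,B,I)/(2\epsilon)$ solves (13) and has trace at most $Cn^2$.

Take any solution, drop the term $I$ in (13), and rescale so that $W_1=\operatorname{diag}(w)$ has largest entry $1$. On $\ker B^\top$, the form $\Omega W_1-W_1\Omega-2\epsilon W_1$ is negative semidefinite. This kernel contains $e_a$, $e_b$ and every $e_{j^+}-e_{j^-}$. Cauchy–Schwarz for these vectors gives
$$|w_a-w_b|,\quad|w_a-w_{j^+}|,\quad|w_b-w_{j^-}|\ \le\ 3\epsilon.$$
Hence $\|W_1-I\|\le9\epsilon$, and therefore
$$BW_2^\top+W_2B^\top\succeq2BB^\top-\eta I.$$
Let $y$ be column $i$ of $W_2$. Test this inequality on $Be_i\pm\xi/\sqrt\eta$, for a unit vector $\xi\in\ker B^\top$. We obtain $y^\top Be_i>|y^\top\xi|/\sqrt\eta$. Thus $y\ne0$, and $y$ is within $\sqrt\eta\|y\|$ of the range of $B$.

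For small $\eta$ this forces $\|y\|_1\ge c_1\sqrt n\|y\|/2$. So each column of $W_2$ has at least $c_1^2n/4$ nonzero entries. $\square$

## 6 Conclusion

Keeping a fraction $\delta$ of the links raises the worst-case LQ cost from $\kappa$ to $\kappa^{\Theta(1/\delta)}$. The upper bound holds for every stabilizable plant and every block partition. It is attained by selecting inputs, drawing random links and solving one Riccati equation.

The constants are not optimized, and the result concerns growth rates rather than near-optimality on a particular plant. Two questions are left open: whether the scalar-block law extends to budgets between order $n$ and order $n\log n$, and whether hubs can be avoided when $B$ is well conditioned.

## Appendix

### Proof of Theorem 3

We first assume $n=\nu m$ with an integer $\nu\ge16$. Let $U$ be a Haar-distributed orthogonal $n\times n$ matrix, and let $E$ consist of the first $m$ columns of $I$. Set
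$$\rho=\kappa^{1/(4\nu)},\qquad Y=\rho U,\qquad A=(Y-I)^{-1}(Y+I),\qquad B=2(Y-I)^{-1}E.$$
Since $\rho-1\ge1/\nu$, we have $\|A\|,\|B\|\le3n$. Also $\sigma_{\min}(B)\ge2/(\rho+1)\ge1/\kappa$.

**Step 1: $J^*\le\kappa$ with probability at least $n^{-Cmn}$.** Let $\tau=1/(2n^2)$. We construct mutually orthogonal orthonormal $m$-frames $E_1=E,E_2,\dots,E_\nu$. Let $\mathcal K_j$ be the span of the first $j$ frames, with $\mathcal K_0=\{0\}$.

At stage $j<\nu$, the map $U$ has been revealed on $\mathcal K_{j-1}$, and $U\mathcal K_{j-1}\subseteq\mathcal K_j$. Conditionally, $UE_j$ is a uniform orthonormal frame in
$$(\mathcal K_j\ominus U\mathcal K_{j-1})\oplus\mathcal K_j^\perp.$$
The summands have dimensions $m$ and $n-jm\ge m$. Represent this frame as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, with $\Gamma$ standard Gaussian.

With probability at least $n^{-Cm^2}$, the first two $m\times m$ blocks of $\Gamma$ are entrywise within $\tau/(2m)$ of $0$ and $I$, respectively. The component of $UE_j$ in $\mathcal K_j$ then has norm at most $\tau$. Let $E_{j+1}$ be the polar factor of the other component. Then $\|UE_j-E_{j+1}\|\le2\tau$ and $U\mathcal K_j\subseteq\mathcal K_{j+1}$.

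All stages succeed with probability at least $n^{-Cmn}$. In that case $\|U^jE-E_{j+1}\|\le2j\tau$, so
$$\sigma_{\min}[E,UE,\dots,U^{\nu-1}E]\ge1/2.$$
Consequently, the recursion $\xi_{j+1}=Y\xi_j+Ew_j$ can be driven from any unit vector $\xi_0=x_0$ to $\xi_\nu=0$, with all $\|\xi_j\|,\|w_j\|\le3n\rho^\nu$. With $z=(\lambda-1)/(\lambda+1)$, define
$$\hat x=\frac{x_0-(1-z)\sum_{j<\nu}\xi_{j+1}z^j}{\lambda+1},\qquad\hat u=\frac{\sum_{j<\nu}w_jz^j}{\lambda+1}.$$
Since $(Y-I)(\lambda I-A)=(\lambda+1)(zY-I)$, the recursion gives $(\lambda I-A)\hat x=x_0+B\hat u$. Parseval's identity yields $J^*\le Cn^5\rho^{2\nu}=Cn^5\sqrt\kappa\le\kappa$.

**Step 2: A fixed gain rarely prevents growth.** Fix $K$, and let $U$ again be unconditioned. Direct calculation shows that $H_K$ exists exactly when $I-EK$ is invertible, and then
$$H_K=(I-EK)^{-1}(Y-EK).$$
Thus $H_Kv$ is determined by $v$ and $Uv$, and $H_Kv-Yv\in\operatorname{ran}E$.

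Let $v_i=H_K^ie_n$ and $\mathcal W_i=\operatorname{ran}E+\operatorname{span}(v_0,\dots,v_i)$. Put $h_0=1$ and $h_i=\operatorname{dist}(v_i,\mathcal W_{i-1})$. Condition on $Uv_0,\dots,Uv_{i-1}$, which determine $v_0,\dots,v_i$. Inductively, $h_0,\dots,h_i>0$ almost surely.

Write $v_i=v'+v''$, with $v'\in\mathcal V=\operatorname{span}(v_0,\dots,v_{i-1})$ and $v''\perp\mathcal V$. Then $\|v''\|\ge h_i$ and $U\mathcal V\subseteq\mathcal W_i$. The vector $Uv''/\|v''\|$ is uniform on the unit sphere of $(U\mathcal V)^\perp$, in which $\mathcal W_i^\perp$ has codimension $m+1$. Therefore, conditionally,
$$h_{i+1}\ge\rho h_i\sqrt{\beta_i},\qquad\beta_i\sim\operatorname{Beta}\Big(a_i,\frac{m+1}2\Big),\qquad a_i=\frac{n-i-m-1}2.$$

For $i<n_0=\lceil n/4\rceil$ we have $a_i\ge n/4$. Raising the second Beta parameter to $m$ can only increase a negative moment, so
$$\mathbb E\beta_i^{-n/8}\le\prod_{j=0}^{m-1}\frac{a_i+j}{a_i+j-n/8}\le2^m.$$
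It follows that $\mathbb Eh_{n_0}^{-n/4}\le2^{mn}\rho^{-n^2/16}=2^{mn}\kappa^{-mn/64}$. Since $h_{n_0}\le\|H_K^{n_0}\|$, Markov's inequality gives, for $\Lambda\ge2$,
$$\mathbb P\big(\|H_K^{n_0}\|\le3\Lambda^2\big)\le\Lambda^n2^{mn}\kappa^{-mn/64}. \tag{14}$$

**Step 3: Counting sparse gains.** For an integer $\ell\in[n,mn]$, let $\Lambda=\kappa^{mn/(1024\ell)}$, which is at least $3n$. Suppose that $\|K\|_0\le\ell$ and $J(K)\le\Lambda$. Round the entries of $K$ toward zero to multiples of $1/(2n\Lambda^2)$.

By Lemma 1, the rounded gain $K'$ satisfies $\|H_{K'}^{n_0}\|\le3\Lambda^2$. It lies in a deterministic set of at most $(13mn^2\Lambda^4)^\ell\le\Lambda^{7\ell}$ gains. By (14), the probability that such a $K$ exists is at most
$$\Lambda^{8\ell}2^{mn}\kappa^{-mn/64}=2^{mn}\kappa^{-mn/128}.$$
When $\kappa$ exceeds a large enough power of $n$, the sum over $\ell$ is smaller than the probability in Step 1. Hence some $U$ has $J^*\le\kappa$ and, for all $K$,
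$$J(K)>\kappa^{mn/(1024\max\{n,\|K\|_0\})}.$$

**Step 4: General dimensions.** Apply the construction with
$$m'=\min\{m,\lfloor n/16\rfloor\}\ge m/32,\qquad n'=m'\lfloor n/m'\rfloor\ge n/2.$$
Add $m-m'$ zero input columns and $n-n'$ decoupled states with $\dot x_j=-x_j$. This adds at most $n$ to the bound of Step 1, so Assumption 1 still holds. Trajectories that start in the first $n'$ coordinates stay there. The cost of any gain is therefore at least that of its leading $m'\times n'$ submatrix on the smaller plant. If $m\le n/16$, no zero columns are added. $\square$
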